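\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,booktabs}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Err}{\mathcal E_2}
\newcommand{\Mon}{\mathcal M}
\newcommand{\Pos}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\title{Counting Local Minima when Fitting Exponential Decays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $\lambda_1\exp(kt)+\lambda_2$ is fitted to $n$ observations in the max-norm, the error is a quasiconvex function of $k$. We ask how many local minima the least squares error can have if the observations really do decay. For equally spaced instants, the largest possible number has order $n$ for arbitrary observations, $n^{1/2}$ for decreasing (or decreasing and convex) observations, and $n^{1/4}$ for positive sums of exponential decays. If $\lambda_2$ is removed from the model, the last order becomes $n^{1/3}$. We also find the sharp order of the number of minima whose depth exceeds a given small tolerance.
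\end{abstract}

\section{Introduction}

Cooling curves and stress relaxation records are commonly summarized by fitting $\lambda_1e^{kt}+\lambda_2$, with $k<0$. For fixed $k$ the problem is linear, so the fit reduces to minimizing a function of one variable \cite{GP}. Torvisco, Arias and Cabello S\'anchez \cite{TAC} proved that this function is quasiconvex for the max-norm, and based on this a sampling algorithm that needs no initial guess. Their computations use the Euclidean error $\Err$, and they ask for conditions on the observations that make $\Err$ quasiconvex. The first candidates are conditions of shape: that the observations decrease, that they are also convex, or that they are exactly a positive sum of decays.

It is known that least squares fits need not be unique. Varah \cite{Varah} gives examples for exponentials, and Demidenko \cite{Dem} shows that several local minima occur with positive probability in a wide class of regressions. Kammler \cite{Kammler} studies least squares approximation of completely monotonic functions, and Baratchart, Stahl and Wielonsky \cite{BSW} prove nonuniqueness in the related problem of rational approximation to Markov functions. The general counts we know of are algebraic \cite{OSS,LKD}. They count complex critical points, ignore the shape of the data, and for one exponential are linear in the size of the data.

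Our aim is to find how many local minima each shape condition allows. None of the three conditions gives quasiconvexity, but each of them brings the number of minima down from order $n$ to a smaller power of $n$, which we determine. The upper bounds adapt the complex-analytic approach to real zeros of polynomials with restricted coefficients. See Borwein, Erd\'elyi and K\'os \cite{BEK}, who show that a polynomial of degree $n$ with $|a_j|\le|a_0|=1$ has $O(\sqrt n)$ zeros in $[-1,1]$. The lower bounds use products with geometrically spaced zeros, and the associated rational functions, of the kind introduced by Newman \cite{Newman} to approximate $|x|$.

Section~\ref{s_min} proves the upper and lower bounds, and collects them in Theorem~\ref{main}. Section~\ref{s_few} deals with sums of a prescribed number of decays. Section~\ref{s_unequal} shows that the upper bounds for decaying observations fail without equal spacing.

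Except in Section~\ref{s_unequal}, the observations $T=(T_0,\dots,T_{n-1})$ are taken at equally spaced instants, which we may assume to be $t_j=j$. We treat two models together: the one \emph{with baseline}, in which $\lambda_2$ is free, and the one \emph{without baseline}, in which $\lambda_2=0$. In both,
\[
\Err(k)^2=\min_{\lambda}\sum_{j=0}^{n-1}(\lambda_1e^{kt_j}+\lambda_2-T_j)^2,\qquad k<0 .
\]
Put $\e=1/n$ in the first model and $\e=0$ in the second, and let
\[
U_j=T_j-\e\sum_{i=0}^{n-1}T_i,\qquad S=\sum_{j=0}^{n-1}U_j^2 .
\]
Thus $S$ is the total sum of squares, and $0\le\Err^2\le S$.

Write $\nabla T_j=T_j-T_{j+1}$. For $r\ge1$, let $\Mon_r$ be the set of $T$ such that $\nabla^iT_j\ge0$ whenever $0\le i\le r$ and $i+j<n$. So $\Mon_1$ consists of the nonnegative nonincreasing vectors, and $\Mon_2$ of those which are also convex. Let $\Pos\subset\bigcap_r\Mon_r$ be the set of finite sums
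\begin{equation}\label{e_P}
T_j=\sum_l a_ly_l^{\,j},\qquad a_l>0,\quad 0<y_l<1 .
\end{equation}
With baseline, adding a constant to $T$ does not alter $\Err$.

\begin{definition}
For $\gamma\ge0$, let $\nu(T,\gamma)$ be the largest $M$ for which there are $k_0<k_1<\dots<k_{2M}<0$ with
\[
\Err(k_{2i-1})^2+\gamma S<\min\{\Err(k_{2i-2})^2,\Err(k_{2i})^2\},\qquad 1\le i\le M .
\]
We call the intervals $[k_{2i-2},k_{2i}]$ wells of depth $\gamma$.
\end{definition}

Since $\Err^2$ is rational in $e^k$, the number $\nu(T,0)$ is the number of strict local minima of $\Err$. To each class and model we attach the number $N$ in Table~\ref{tab}. We will prove that the maximum of $\nu(T,0)$ over the class has order $N$, and that the maximum of $\nu(T,e^{-L})$ has order $L\log(1+N/L)$ once $L$ exceeds a constant multiple of $\log n$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $\R^n$ & $\Mon_r$ & $\Pos$\\
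\midrule
With baseline & $n$ & $n^{1/2}$ & $n^{1/4}$\\
Without baseline & $n$ & $n^{1/2}$ & $n^{1/3}$\\
\bottomrule
\end{tabular}
\caption{The value of $N$.}\label{tab}
\end{table}

The letters $c,C$ denote positive constants that depend at most on $r$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$. In Sections~\ref{s_min} and~\ref{s_few}, $n$ is sufficiently large in terms of $r$.

\section{Local minima of $\Err$}\label{s_min}

We will use the variables
\[
x=e^k,\qquad z=\frac{1-x}{1+x},\qquad\text{so that}\quad x=\frac{1-z}{1+z}.
\]
Both range over $(0,1)$, where $x\le e^{-2z}$ and $z\le 1-x\le 2z$. Wells will be regarded as intervals of the variable $z$. Define
\[
F(z)=(1-x)\sum_{j=0}^{n-1}U_jx^j,\qquad G(z)=z(1-x^{2n})-\e(1-x^n)^2 .
\]
Then $G=(1-x)^2\bigl(\sum_{j<n} x^{2j}-\e(\sum_{j<n} x^j)^2\bigr)$ and $0<G\le1$ on $(0,1)$. Orthogonal projection gives
\begin{equation}\label{e_R}
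\Err^2=S-R_T^2,\qquad R_T=F/\sqrt G .
\end{equation}
Note that $R_T$ is linear in $T$. When $S=0$ there are no wells, so we assume $S>0$. We proceed in three steps:
\begin{enumerate}
\item Bound the number of wells of a given depth, for every $T$.
\item Show that a shape condition prevents $R_T$ from being too close to a constant, and deduce a bound on the number of its critical points.
\item Construct observations for which $R_T$ oscillates many times around a constant.
\end{enumerate}

\subsection{Bounds for arbitrary observations}

A point is interior to at most one well. Hence, when a range of $z$ is covered by closed intervals, it is enough to count the wells contained in each interval and add two per interval.

\begin{lemma}\label{l_any}
For every $T$ we have $\nu(T,0)\le4n$. If $L\ge\log n$, each interval $[\delta,2\delta]$ contains at most $CL$ wells of depth $e^{-L}$. If also $L/n\le\delta\le1$, then $(0,\delta]$ contains at most $CL(1+\log(n\delta/L))$ of them.
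\end{lemma}

\begin{proof}
Normalize $S=1$. Put $\sigma_j=x^j$ if $\e=0$, and $\sigma_j=(1-x^j)/(1-x)$ if $\e=1/n$. Then $R_T^2=P/Q$, where
\[
P=\Bigl(\sum_{j<n}U_j\sigma_j\Bigr)^2,\qquad Q=\sum_{j<n}\sigma_j^2-\e\Bigl(\sum_{j<n}\sigma_j\Bigr)^2 .
\]
These are polynomials in $x$ of degree at most $2n$, which proves the first assertion. Their coefficients are bounded by $n^C$. On $[0,1]$ we have $0\le P\le Q$ and $Q\ge1/2$; with baseline, the latter holds because $\sigma_0=0$ and $\sigma_1=1$.

Let $J$ be the image in the variable $x$ of $(0,L/n]\cap(0,1)$ or of $[\delta,2\delta]\cap(0,1)$. In the first case its length $|J|$ is at most $2L/n$. In the second, $|J|$ is at most the distance from $J$ to $1$. So the disc of radius $|J|$ centred at the midpoint of $J$ lies in $|x|\le1+L/n$, where $|P|,|Q|\le e^{CL}$. The Taylor polynomials $\tilde P,\tilde Q$ of degree $d$ at that midpoint have errors at most $2^{-d}e^{CL}$ on $J$. For some $d\le CL$ we thus get $|\tilde P/\tilde Q-P/Q|<e^{-L}/2$ on $J$. If there are wells in $J$, then $\tilde P/\tilde Q$ is nonconstant and has a local maximum inside each, so there are at most $2d$ of them.

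Finally, cover $(0,\delta]$ by $(0,L/n]$ and $\lceil\log_2(n\delta/L)\rceil$ intervals of the second type.
\end{proof}

\subsection{Bounds for decreasing observations}

In this subsection the class is $\Mon_1$ or $\Pos$. We extend $T_j$ to $j\ge n$ by $T_j=T_{n-1}$ in the first case and by \eqref{e_P} in the second. We extend $U_j$ accordingly, put $d_j=T_{j-1}-T_j\ge0$, and define
\[
B(z)=(1-x)\sum_{j\ge0}U_jx^j=U_0-\sum_{j\ge1}d_jx^j .
\]
For $T\in\Pos$, writing $u_l=(1-y_l)/(1+y_l)\in(0,1)$ and summing the geometric series gives
\begin{equation}\label{e_B}
B(z)=\sum_la_l(1+u_l)\Bigl(\frac z{z+u_l}-\e\,\frac{1-y_l^n}{2u_l}\Bigr).
\end{equation}
So $B$ is holomorphic in $\re z>0$ for the class $\Mon_1$, and off $(-\infty,0]$ for the class $\Pos$. This difference accounts for the different exponents.

We have $U_0>0$ and $F>0$ on $(0,1)$. Without baseline this is clear. With baseline it follows by partial summation, since $U_0,\dots,U_{n-1}$ is nonincreasing with sum zero and so has nonnegative partial sums. By \eqref{e_R}, each well therefore has in its interior a zero of
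\[
W=2F'G-FG' .
\]
Replacing $F$ by $B$ and $G$ by $z-\e$ turns $W$ into
\[
V=2(z-\e)B'-B,\qquad\text{with}\quad V'=B'+2(z-\e)B''.
\]

For the rest of the subsection we normalize $U_0=1$. In both models $U_0\ge\sum_{j=1}^{n-1}(1-j/n)d_j$, and $1-j/n\ge1/(j+1)$ for $j<n$. For $j\ge n$, either $d_j=0$ or $d_j\le d_1$. Hence, for all $j$,
\begin{equation}\label{e_d}
d_j\le j+1,\qquad |U_j|\le(j+1)^2 .
\end{equation}

\begin{lemma}\label{l_comp}
If $1/n\le\delta\le1$ and $|z-\delta|\le4\delta/5$, then $|W(z)|\le n^C$ and $|W(z)-V(z)|\le n^Ce^{-cn\delta}$.
\end{lemma}

\begin{proof}
On $|z-\delta|\le9\delta/10$ we have $|x|^2=1-4\re z/|1+z|^2\le e^{-c\delta}$. There, by \eqref{e_d}, the functions $F,B,G$ are bounded by $n^C$, while $F-B$ and $G-(z-\e)$ are bounded by $n^Ce^{-cn\delta}$. Cauchy's estimate gives bounds of the same form for the derivatives on the smaller disc.
\end{proof}

We now need a lower bound for $V$. It will come from the following form of the two-constants theorem.

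\begin{lemma}\label{l_half}
Let $H$ be holomorphic in $\re w>1/2$, with $|H(w)|\le A|w|^8$ and $|H(1)|+|H'(1)|\ge1/A$. There is $A'$, depending only on $A$, such that
\[
\max_{|w-\tau|\le\tau/30}|H(w)|\ge e^{-A'\tau}\qquad\text{for all }\tau\ge1 .
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $A$. The function $\tilde H=H/(Aw^8)$ is bounded by $1$. By Cauchy's estimate, $|\tilde H(w_0)|\ge c$ at some $w_0$ with $|w_0-1|\le1/4$. Let $\mu\in(0,1]$ be the maximum of $|\tilde H|$ on the disc in the statement. It suffices to prove $\log\mu\ge-C\tau$, which is clear if $w_0$ is in that disc.

Otherwise, consider $g(w)=\log|(w+\tau-1)/(w-\tau)|$. It is bounded and harmonic in the half-plane minus the disc, vanishes on $\re w=1/2$, and is at most $\log61$ on the circle. The maximum principle for subharmonic functions bounded above gives $\log|\tilde H(w_0)|\le g(w_0)\log\mu/\log61$. The claim follows, because
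\[
g(w_0)=\frac12\log\Bigl(1+\frac{(2\tau-1)(2\re w_0-1)}{|w_0-\tau|^2}\Bigr)\ge\frac c\tau .\qedhere
\]
\end{proof}

Define
\[
\Lambda(\delta)=
\begin{cases}
\delta^{-1}&\text{for }\Mon_1,\\
\delta^{-1/2}&\text{for $\Pos$ without baseline},\\
\min\{\delta^{-1/2},(n\delta)^{1/2}\}&\text{for $\Pos$ with baseline}.
\end{cases}
\]
In each case $\Lambda(\delta)\le N$ for $\delta\ge N/n$.

\begin{lemma}\label{l_notflat}
If $1/n\le\delta\le1$, there is $z_*$ with $|z_*-\delta|\le\delta/10$ and $|V(z_*)|\ge n^{-1}e^{-C\Lambda(\delta)}$.
\end{lemma}

\begin{proof}
At $z=1$ we have $B=1$, $B'=d_1/2$ and $B''=-(d_1+d_2)/2$. Therefore
\[
V(1)=(1-\e)d_1-1,\qquad V'(1)=\tfrac12d_1-(1-\e)(d_1+d_2)\le-\tfrac14d_1 .
\]
Considering $d_1\le1/2$ and $d_1>1/2$ separately, we obtain
\begin{equation}\label{e_anchor}
|V(1)|+|V'(1)|\ge1/8 .
\end{equation}

Let $\re w>1/2$. For the class $\Mon_1$ take $z=1/w$. Then $|z|\le2$, $|dx/dz|\le2$ and $1-|x|^2=4\re w/|w+1|^2\ge c|w|^{-2}$. By \eqref{e_d}, $|V(z)|\le C(1-|x|)^{-3}\le C|w|^8$. Apply Lemma~\ref{l_half} to $V(1/w)$ with $\tau=1/\delta$.

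For the class $\Pos$ take $z=z_0w^{2}$ or $z=z_0w^{-2}$, where $z_0>0$ and $z_0\ge\e$. Then $z_0/(16|w|^2)\le|z|\le16z_0|w|^2$, and for $u>0$,
\[
|z+u|\ge(|z|+u)\cos\frac{\arg z}2\ge\frac{|z|+u}{2|w|}\ge\frac{z_0+u}{32|w|^3}.
\]
With $b_l=a_lu_l(1+u_l)>0$, formula \eqref{e_B} gives
\[
B'(z)=\sum_l\frac{b_l}{(z+u_l)^2},\qquad B(z)-B(z_0)=\sum_l\frac{b_l(z-z_0)}{(z+u_l)(z_0+u_l)} .
\]
Consequently
\begin{equation}\label{e_growth}
|V(z)|\le C|w|^8\bigl(|B(z_0)|+z_0B'(z_0)\bigr).
\end{equation}
For $z_0=1$ the last factor is at most $2$. By \eqref{e_anchor}, Lemma~\ref{l_half} applies to $V(w^{-2})$ with $\tau=\delta^{-1/2}$, and gives the lower bound $e^{-C\delta^{-1/2}}$.

With baseline we may also take $z_0=\e$. Put $\sigma=|B(\e)|+\e B'(\e)$. Since $V(\e)=-B(\e)$ and $V'(\e)=B'(\e)$, the function $H(w)=V(\e w^2)/\sigma$ satisfies $|H(1)|+|H'(1)|\ge1$. By \eqref{e_growth}, Lemma~\ref{l_half} applies with $\tau=(n\delta)^{1/2}$, and gives the lower bound $\sigma e^{-C(n\delta)^{1/2}}$. As $B$ is increasing and concave on $(0,\infty)$, we have $1=B(1)\le B(\e)+B'(\e)\le n\sigma$.

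In all three applications, the disc $|w-\tau|\le\tau/30$ is mapped into $|z-\delta|\le\delta/10$.
\end{proof}

\begin{proposition}\label{p_upper}
For each entry of Table~\ref{tab}, each $T$ in the class and each $L\ge\log n$, we have $\nu(T,e^{-L})\le CL\log(1+N/L)$.
\end{proposition}

\begin{proof}
The function $L\log(1+N/L)$ increases with $L$. It has order $N$ for $L\ge N$, order $L(1+\log(N/L))$ for $L\le N$, and order $\log^2n$ at $L=\log n$. So the case of $\R^n$ is Lemma~\ref{l_any}. Since $\Mon_r\subset\Mon_1$, only $\Mon_1$ and $\Pos$ remain.

Let $\delta_0=KN/n$, with $K\ge1$ a large constant. For $\delta_0\le\delta\le1$, Lemmas~\ref{l_comp} and~\ref{l_notflat} and the bound $\Lambda(\delta)\le N$ give
\[
|W(z_*)|\ge n^{-1}e^{-C\Lambda(\delta)}-n^Ce^{-cKN}\ge\tfrac12n^{-1}e^{-C\Lambda(\delta)} .
\]
Apply Jensen's formula at $z_*$, with radii $13\delta/30$ and $7\delta/10$. By Lemma~\ref{l_comp}, $W$ has at most $C(\Lambda(\delta)+\log n)$ zeros in $I_\delta=[2\delta/3,4\delta/3]$.

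On $|z|\le7\delta_0$ we have $|x|\le e^{C\delta_0}$, so $|F|,|G|\le e^{CN}$ by \eqref{e_d}. Hence $|W|\le e^{CN}$ on $|z|\le6\delta_0$. Jensen's formula at the point $z_*$ belonging to $\delta_0$, with radii $2\delta_0$ and $4\delta_0$, shows that $W$ has at most $CN$ zeros in $(0,2\delta_0]$.

The interval $(0,1)$ is covered by $(0,2\delta_0]$ and the $I_\delta$ with $\delta=2^{-i}\in[\delta_0,1]$. The corresponding values $\Lambda(\delta)$ are at most $N$ and form at most two geometric progressions, of ratio $2$ or $\sqrt2$. Summing, we get $\nu(T,0)\le CN+C\log^2n\le CN$, which settles $L\ge N$.

For $L\le N$, use Lemma~\ref{l_any} on $(0,2\delta_0]$, and the better of the two available bounds on each $I_\delta$. Then $\nu(T,e^{-L})$ is at most
\[
CL\Bigl(1+\log\frac NL\Bigr)+C\sum_\delta\min\{L,\Lambda(\delta)\}+C\log^2n\le CL\Bigl(1+\log\frac NL\Bigr).\qedhere
\]
\end{proof}

\subsection{Observations with many minima}

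\begin{proposition}\label{p_lower}
There is a constant $C_0$ with the following property. For each entry of Table~\ref{tab} and each $L$ with $C_0\log n\le L\le e^{-6}N$, some $T$ in the class satisfies $\nu(T,e^{-L})\ge cL\log(N/L)$.
\end{proposition}

Before the proof we describe the source of the oscillations.

\begin{lemma}\label{l_prod}
Let $h\ge1$, $a>0$ and $b\ge e^6a$. Put $p_i=ae^{i/h}$ and $q_i=ae^{(i+1/2)/h}$, let $m$ be the largest even integer with $p_{m+1}\le b$, and let
\[
\beta(p)=\prod_{i=1}^m\frac{p_i-p}{p_i+p}.
\]
Then $m\ge\frac12h\log(b/a)$, $\sum_{i=1}^m1/p_i\le h/a$, $\sum_{i=1}^mp_i\le hb$, and
\[
e^{-5h}\le(-1)^i\beta(q_i)\le1/4,\qquad 0\le i\le m .
\]
\end{lemma}

\begin{proof}
We have $m\ge h\log(b/a)-3$ and $\sum_{i\ge1}e^{-i/h}\le h$, which give the first three bounds. At $q_i$ exactly $i$ factors are negative, and the $l$th factor has modulus $\tanh(|l-i-\frac12|/(2h))$. One of these moduli is $\tanh(1/(4h))\le1/4$. Since $-\log\tanh$ is convex,
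\[
-\log|\beta(q_i)|\le-2\sum_{l\ge0}\log\tanh\frac{l+1/2}{2h}\le-4h\int_0^\infty\log\tanh t\,dt=\frac{\pi^2h}2 .\qedhere
\]
\end{proof}

\begin{remark}\label{r_alt}
Let $T\in\Mon_1$, with $T_0\le C$ and $S>0$, and let $\mu\ge1$. Suppose that, at $m+1$ successive points, $R_T-\mu$ alternates in sign and has modulus at least $e^{-L/2}$, where $L\ge3\log n$. Then $\nu(T,e^{-L})\ge m/2-1$. Indeed, $R_T>0$, so $|R_T^2-\mu^2|\ge|R_T-\mu|$, while $S\le Cn<e^{L/2}$.
\end{remark}

\subsection{Proof of Proposition~\ref{p_lower}}

We treat the three classes in turn. The constant $C_0$ is chosen last, large enough for the powers of $n$ below to be absorbed. We will use repeatedly that, with $s=z-\e$,
\begin{equation}\label{e_G}
x^n\le e^{-2L},\qquad s\ge1/n,\qquad|G-s|\le3e^{-2L}\qquad\text{for }L/n\le z<1 .
\end{equation}

\subsubsection{Arbitrary observations}

Apply Lemma~\ref{l_prod} with $a=L/n$, any $b\in[e^6a,1]$ and any $h\in[1,L/100]$. As a function of $x$, $\beta(z)$ is holomorphic and bounded by $1$ in the unit disc. So its Taylor coefficients, which are real, lie in $[-1,1]$. Let $\tilde\beta(x)$ be its Taylor polynomial of degree $n-2$, and define $Y\in\R^n$ by
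\[
\sum_jY_jx^j=(1-x)\tilde\beta(x).
\]
Then $|Y_j|\le2$, $\sum Y_j=0$ and $R_Y=(1-x)^2\tilde\beta/\sqrt G$. For $L/n\le z<1$ we have $1-x\ge1/n$ and $|\beta(z)-\tilde\beta(x)|\le nx^{n-1}\le ne^{-L}\le e^{-5h}/2$. Hence
\begin{equation}\label{e_Y}
(-1)^iR_Y(q_i)\ge n^{-3}e^{-5h},\qquad0\le i\le m .
\end{equation}

Now take $b=1$ and $h=L/100$. The function $R_Y^2$ vanishes between consecutive points $q_i$. At these points it exceeds $4ne^{-L}\ge Se^{-L}$. So $\nu(Y,e^{-L})\ge m-1\ge cL\log(n/L)$.

\subsubsection{Decreasing observations}

We will add a small multiple of $Y$ to a vector for which $R_T$ is almost constant.

\begin{lemma}\label{l_flat}
There is $T^*$ such that $n^{-C}\le\nabla^iT^*_j\le C$ for $0\le i\le r$ and $i+j<n$, and
\[
|R_{T^*}(z)-1|\le n^Ce^{-cL}\qquad\text{for }L/n\le z\le1/L .
\]
\end{lemma}

\begin{proof}
We need $F$ to be close to $\sqrt s$. Put $\rho=(1+\e)/(1-\e)$ and $\xi=\rho x$. Then
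\[
s=(1-\e)\frac{1-\xi}{1+\xi/\rho},\qquad w:=\frac1s=\frac1{1-\e}\Bigl(\frac{1+1/\rho}{1-\xi}-\frac1\rho\Bigr).
\]
For $|\xi|<1$ it follows that $\re w>0$ and that $|d^iw/d\xi^i|\le C(1+|w|)^{i+1}$ for $i\le r+2$.

\emph{Step 1: a first approximation.} The partial fraction expansion of $\tanh$ gives
\[
\Psi_0(s):=\sqrt s\tanh\frac1{\sqrt s}=\sum_{l\ge0}\frac{2v_ls}{s+v_l},\qquad v_l=\frac4{\pi^2(2l+1)^2}.
\]
Moreover $s/(s+v_l)=A_l\bigl(1-(1-y_l)\sum_{j\ge1}y_l^{j-1}\xi^j\bigr)$, where
\[
A_l=\frac{1-\e}{1-\e+v_l},\qquad1-y_l=\frac{(1+1/\rho)v_l}{1-\e+v_l}.
\]
Here $A_l\asymp1$, $y_l\ge1/3$ and $1-y_l\asymp-\log y_l\asymp(l+1)^{-2}$. Writing $\Psi_0=\psi^0_0-\sum_{j\ge1}\psi^0_j\xi^j$, we obtain
\[
\nabla^i\psi^0_j=\sum_l2v_lA_l(1-y_l)^{i+1}y_l^{j-1}\asymp j^{-i-3/2}\qquad(j\ge1,\ 0\le i\le r),
\]
by comparison with $\int_0^\infty t^{-2i-4}e^{-cj/t^2}\,dt$ from above and with the terms $l\ge\sqrt j$ from below.

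\emph{Step 2: improving the accuracy.} We have
\[
\sqrt s-\Psi_0(s)=\phi(w),\qquad\phi(w)=\frac2{\sqrt w\,(1+e^{2\sqrt w})}.
\]
For $0<\kappa\le1$ set $D(w)=\phi(w)(1-e^{-\kappa w})^{r+3}$ and $\Psi(s)=\Psi_0(s)+D(1/s)$. Then
\begin{equation}\label{e_Psi}
0\le\sqrt s-\Psi(s)\le(r+3)\sqrt s\,e^{-\kappa/s}\qquad(s>0).
\end{equation}
In the sector $|\arg w|\le3\pi/4$ we have $|\phi(w)|\le C|w|^{-1/2}e^{-c\sqrt{|w|}}$. For $\re w>0$ we have $|1-e^{-\kappa w}|\le\kappa|w|$. Cauchy's estimate for $\phi$ and Leibniz's rule then give
\[
|D^{(i)}(w)|\le C\kappa\,|w|^{r+5/2-i}e^{-c\sqrt{|w|}}\qquad(\re w>0,\ 0\le i\le r+2).
\]
By the chain rule, $D(w(\xi))$ and its first $r+2$ derivatives are bounded by $C\kappa$ in $|\xi|<1$. Its $j$th Taylor coefficient is therefore at most $C\kappa j^{-r-2}$ in modulus, for $j\ge1$. Fix $\kappa$ small, depending only on $r$. Then $\Psi=\psi_0-\sum_{j\ge1}\psi_j\xi^j$ satisfies
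\begin{equation}\label{e_psi}
\nabla^i\psi_j\asymp j^{-i-3/2}\qquad(j\ge1,\ 0\le i\le r).
\end{equation}
Letting $\xi\to1^-$ in \eqref{e_Psi} shows that $\psi_0=\sum_{j\ge1}\psi_j$.

\emph{Step 3: the observations.} We will take $d_j=\psi_j\omega(j)$ and $T^*_j=\sum_{i>j}d_i$. The function $\omega$ will be chosen so that, for a constant $\theta\in(0,1/8]$,
\begin{equation}\label{e_want}
U_0=\psi_0,\qquad\omega(j)=\rho^j\ \ (j\le\theta n),\qquad\nabla^id_j\asymp j^{-i-3/2}\ \ (i\le r).
\end{equation}
Without baseline, $\omega=1$ works. With baseline, fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let
\[
\omega(t)=1+\chi\Bigl(\frac t{\theta n}\Bigr)(\rho^t-1)+\lambda\Bigl(1-\chi\Bigl(\frac t{\theta n}\Bigr)\Bigr).
\]
The condition $U_0=\psi_0$ is the following linear equation for $\lambda$:
\[
\sum_{j=1}^{n-1}\Bigl(1-\frac jn\Bigr)\psi_j\omega(j)=\sum_{j\ge1}\psi_j .
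\]
In the next estimates the constants are independent of $\theta$, provided $\theta n\ge1$. For $j\le n$ we have $\rho^j-1\le Cj/n$. So at $\lambda=0$ the two sides differ by at most $C\sum_{j\ge1}\psi_j\min\{j/n,1\}\le Cn^{-1/2}$. The coefficient of $\lambda$ is at least $\frac12\sum_{2\theta n\le j\le4\theta n}\psi_j\ge c(\theta n)^{-1/2}$. The solution thus has $|\lambda|\le C\sqrt\theta$. Since the middle term of $\omega$ vanishes for $t\ge2\theta n$ and has $i$th derivative bounded by $C\theta(\theta n)^{-i}$, we get
\[
|(\omega-1)^{(i)}(t)|\le C\sqrt\theta\,t^{-i}\qquad(t>0,\ 0\le i\le r).
\]
Leibniz's rule for differences and \eqref{e_psi} give $|\nabla^i(d_j-\psi_j)|\le C\sqrt\theta\,j^{-i-3/2}$. Fixing $\theta$ small yields \eqref{e_want}, and with it the stated bounds on $\nabla^iT^*_j$.

Finally, $F=U_0-\sum_{j=1}^{n-1}d_jx^j-U_{n-1}x^n$. By \eqref{e_want}, its terms of index at most $\theta n$ coincide with those of $\Psi$. For $z\ge L/n$ we have $x\le\xi\le e^{-L/n}$, so $|F-\Psi|\le C\xi^{\theta n}\le Ce^{-\theta L}$. If also $z\le1/L$, then \eqref{e_Psi} and \eqref{e_G} complete the proof.
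\end{proof}

Take $Y$ as in \eqref{e_Y}, with $b=1/L$ and $h=L\min\{c/10,1/100\}$, where $c$ is the constant of Lemma~\ref{l_flat}. Then $b/a=(N/L)^2$. For a sufficiently large constant $C_1$, the vector $T=T^*+n^{-C_1}Y$ is strictly decreasing and belongs to $\Mon_r$. By linearity,
\[
(-1)^i(R_T(q_i)-1)\ge n^{-C_1-3}e^{-5h}-n^Ce^{-cL}\ge e^{-L/2},\qquad0\le i\le m .
\]
Remark~\ref{r_alt} gives $\nu(T,e^{-L})\ge cL\log(N/L)$.

\subsubsection{Positive sums of decays}

Now we apply Lemma~\ref{l_prod} in the variable $p=\sqrt s$, with
\[
h=\frac L{100},\qquad b=\frac1L,\qquad
a=\begin{cases}L/\sqrt n&\text{with baseline},\\ \sqrt{L/n}&\text{without baseline}.\end{cases}
\]
Then $b/a$ is $(N/L)^2$ or $(N/L)^{3/2}$, respectively, and $m\ge cL\log(N/L)$. Let $\beta_1$ be the product obtained from $\beta$ by using the node $p_1$ twice, and define
\[
\Phi_0(s)=p\,\frac{1-\beta(p)}{1+\beta(p)},\qquad\Phi_1(s)=p\,\frac{1+\beta_1(p)}{1-\beta_1(p)}.
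\]
Both expressions are even in $p$, so they are rational in $s$. The first supplies the oscillations. The second will cancel a constant caused by the baseline. Put $\Sigma=1/p_1+\sum_{i=1}^m1/p_i$ and $\Pi=p_1+\sum_{i=1}^mp_i$. Lemma~\ref{l_prod} gives $\Sigma\le2h/a$ and $\Pi\le2hb$, so
\begin{equation}\label{e_Sigma}
\e\Sigma^2\le1/2500,\qquad\Pi\le1/50 .
\end{equation}

In the next two paragraphs, sums over nodes run over those of $\beta$ for $\Phi_0$ and over those of $\beta_1$ for $\Phi_1$. Since $m$ is even, both functions are finite at infinity, with value $\sum p_i\le\Pi$. Near $0$ they equal $p\tanh Z$ and $p\coth Z$, where $Z=\sum\artanh(p/p_i)$. Expanding,
\[
\Phi_0(0)=0,\qquad\Phi_1(0)=1/\Sigma,\qquad\Phi_0'(0)\le\Sigma,\qquad\Phi_1'(0)\le\Sigma/3 .
\]

The products have modulus $1$ only for imaginary $p$, so all poles are at negative values $s=-v$. With $\Theta(v)=\sum\arctan(\sqrt v/p_i)$ we have
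\[
\Phi_0(-v)=-\sqrt v\tan\Theta(v),\qquad\Phi_1(-v)=\sqrt v\cot\Theta(v).
\]
Since $\Theta'>0$, the poles $-v_l$ are simple, and each of the two functions has the form
\begin{equation}\label{e_pf}
\Phi(s)=\Phi(0)+\sum_l\frac{g_ls}{s+v_l},\qquad g_l=\frac1{\sqrt{v_l}\,\Theta'(v_l)}>0 .
\end{equation}
The values at infinity and the derivatives at $0$ give $\sum g_l\le\Pi$ and $\sum g_l/v_l\le\Sigma$. At a pole, both $\Theta(v)$ and $\sum\arctan(p_i/\sqrt v)$ are positive multiples of $\pi/2$. They are at most $\Sigma\sqrt v$ and $\Pi/\sqrt v$, respectively. Therefore $\Sigma^{-2}\le v_l\le\Pi^2$, and \eqref{e_Sigma} implies $2\e<v_l<1$.

For $2\e<v<1$ put $u=v-\e\ge v/2$ and $y=(1-u)/(1+u)\in(0,1)$. By \eqref{e_B}, the single decay $vy^j/(u(1+u))$ has
\[
B=\frac s{s+v}+\zeta(v),\qquad\zeta(v)=\frac\e u\Bigl(1-\frac{v(1-y^n)}{2u}\Bigr)\in\Bigl[0,\frac{2\e}v\Bigr].
\]
Add these decays with the weights in \eqref{e_pf}. For $i=0,1$ we obtain $T^{(i)}\in\Pos$, with $T^{(i)}_0\le2\Pi$, whose function $B$ is
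\[
\Phi_i(s)-\Phi_i(0)+\Gamma_i,\qquad\text{where }\ 0\le\Gamma_i\le2\e\Sigma\le\frac1{1250\,\Sigma}.
\]
Set $\lambda=\Gamma_0/(\Sigma^{-1}-\Gamma_1)\in[0,1/10]$ and $T=T^{(0)}+\lambda T^{(1)}\in\Pos$. The constants cancel, so $T$ has $B=\Phi_0+\lambda\Phi_1$. Equivalently,
\[
\frac B{\sqrt s}-(1+\lambda)=-\frac{2\beta}{1+\beta}+\frac{2\lambda\beta_1}{1-\beta_1}.
\]
At $p=q_i$ we have $|\beta_1|\le|\beta|\le1/4$. The first term on the right has modulus at least $\frac85|\beta|$, and the second at most $\frac4{15}|\beta|$. So the right side alternates in sign at $q_0,\dots,q_m$, with modulus at least $e^{-L/20}$.

The points $z=q_i^2+\e$ lie in $[L/n,1)$. Since $|U_j|\le T_0\le1$ for all $j$, we have $|F-B|\le x^n$. By \eqref{e_G}, $|R_T-B/\sqrt s|\le Cne^{-2L}$ at these points. Remark~\ref{r_alt}, with $\mu=1+\lambda$, completes the proof of Proposition~\ref{p_lower}.\qed

\subsection{Main Result}

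\begin{theorem}\label{main}
Fix $r\ge1$. There are positive constants $c,C,C_0,n_0$, depending only on $r$, with the following property. Consider $n\ge n_0$ equally spaced instants and either model. Let $\mathcal C$ be one of $\R^n$, $\Mon_r$, $\Pos$, and let $N$ be given by Table~\ref{tab}. Then, for every $L\ge C_0\log n$,
\[
cL\log\Bigl(1+\frac NL\Bigr)\le\max_{T\in\mathcal C}\nu(T,e^{-L})\le CL\log\Bigl(1+\frac NL\Bigr).
\]
In particular, the largest number of strict local minima of $\Err$, over all $T\in\mathcal C$, lies between $cN$ and $CN$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{p_upper}. For $L\le e^{-6}N$ the lower bound is Proposition~\ref{p_lower}. For larger $L$, use the vector constructed for $e^{-6}N$, noting that $\nu(T,e^{-L})$ is nondecreasing in $L$ and that $L\log(1+N/L)\le N$. The last assertion follows by letting $L\to\infty$.
\end{proof}

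\section{Fitting a sum of few decays}\label{s_few}

Relaxation records are often modelled by a small number of decays. For such observations the number of minima can grow linearly with the number of components, until it reaches the limit set by Theorem~\ref{main}.

\begin{corollary}
Among the vectors \eqref{e_P} with at most $\ell\ge1$ terms, the largest number of strict local minima of $\Err$ has order $\min\{\ell,n^{1/4}\}$ with baseline, and order $\min\{\ell,n^{1/3}\}$ without baseline.
\end{corollary}

\begin{proof}
Let $Q=\prod_l(1-y_lx)$. Then $QF=P_0+x^nP_1$, where $P_0,P_1$ are polynomials of degree at most $\ell$. Hence
\[
x(1+x)^2Q^2\Bigl(2G\frac{dF}{dx}-F\frac{dG}{dx}\Bigr)
\]
is a polynomial with at most $C\ell$ nonzero terms. If it vanishes identically, $\Err$ is constant. Otherwise Descartes' rule gives $\nu(T,0)\le C\ell$. Together with Theorem~\ref{main}, this is the upper bound.

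A single decay is fitted exactly at just one value of $k$, and so gives a strict local minimum. For $\ell\ge3$, let $M=\min\{\lfloor(\ell-1)/2\rfloor,\lfloor cN\rfloor\}$, and take $T\in\Pos$ with $M$ wells of depth $0$. The values of $R_T$ at the $2M+1$ points defining these wells form a vector of $\R^{2M+1}$. This vector is a positive combination of the corresponding vectors for single decays. By Carath\'eodory's theorem for cones, at most $2M+1\le\ell$ decays give the same values, and so the same wells.
\end{proof}

\section{Fitting at unequally spaced instants}\label{s_unequal}

If the instants grow geometrically, even a positive sum of decays can produce linearly many minima.

\begin{proposition}
Let $n\ge3$ and $t_j=q^j$, $0\le j<n$. If $q$ is large enough, there is a positive sum of exponential decays whose values at these instants give at least $n-2$ strict local minima of $\Err$ in the model with baseline.
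\end{proposition}

\begin{proof}
For $0\le l\le n$, let $H_l\in\R^n$ be the indicator of $\{j<l\}$ minus its mean, and let $\sigma_l=\|H_l\|_2=\sqrt{l(n-l)/n}$. By strict concavity, $d_l=2\sigma_l-\sigma_{l-1}-\sigma_{l+1}>0$ for $1\le l\le n-1$. Take
\[
T_j=\sum_{l=1}^{n-1}d_l\exp(-q^{1/2-l}t_j).
\]
As $q\to\infty$ we have $U_j\to\sigma_{j+1}-\sigma_j$, and so $\langle U,H_l\rangle\to\|H_l\|_2$.

Let $E(k)$ be the vector $(e^{kt_j})$ minus its mean. As in \eqref{e_R}, $\Err^2=S-R^2$, with $R=\langle U,E\rangle/\|E\|_2$. At $k=-q^{1/2-l}$, $1\le l\le n-1$, we have $E\to H_l$ and $R\to1$. At the intermediate points $k=-q^{-l}$, $1\le l\le n-2$, we have $E\to(1-e^{-1})H_l+e^{-1}H_{l+1}$. There the limit of $R$ exceeds $1$, by the strict triangle inequality. So for large $q$ there are $n-2$ local minima. They are strict because $\Err^2$ is analytic and nonconstant.
\end{proof}

\section{Final Remarks}

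The minima in the extremal examples are very shallow, and Theorem~\ref{main} shows that this cannot be avoided: order $N$ wells require a depth of at most $e^{-cN}$. At depth $n^{-C_0}$ the largest number of wells has order $\log^2n$ in every class. Thus the shape of the observations affects the order of the count only at finer tolerances.

The exponent $1/4$ comes from the two lower bounds in Lemma~\ref{l_notflat}. One reflects the spacing between the instants. The other reflects the length of the record, through the subtraction of the mean. They balance at $|k|\asymp n^{-1/2}$.

We have not determined the order of the count for depths larger than $n^{-C_0}$, nor the transition from $n^{1/2}$ to $n^{1/4}$ when $r$ grows with $n$.

\begin{thebibliography}{99}

\bibitem{BSW} L.~Baratchart, H.~Stahl and F.~Wielonsky. Non-uniqueness of rational best approximants. \emph{J. Comput. Appl. Math.}, 105:141--154, 1999.

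\bibitem{BEK} P.~Borwein, T.~Erd\'elyi and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79:22--46, 1999.

\bibitem{Dem} E.~Demidenko. Is this the least squares estimate? \emph{Biometrika}, 87:437--452, 2000.

\bibitem{GP} G.~H.~Golub and V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10:413--432, 1973.

\bibitem{Kammler} D.~W.~Kammler. Least squares approximation of completely monotonic functions by sums of exponentials. \emph{SIAM J. Numer. Anal.}, 16:801--818, 1979.

\bibitem{LKD} S.~Lagauw, L.~Kayser and B.~De~Moor. Porteous meets Walsh: counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258, 2026.

\bibitem{Newman} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.

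\bibitem{OSS} G.~Ottaviani, P.-J.~Spaenlehauer and B.~Sturmfels. Exact solutions in structured low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.}, 35:1521--1542, 2014.

\bibitem{TAC} J.~A.~F.~Torvisco, M.~R.~Arias and J.~Cabello~S\'anchez. A new algorithm to fit exponential decays. arXiv:1711.07891, 2017.

\bibitem{Varah} J.~M.~Varah. On fitting exponentials by nonlinear least squares. Technical Report TR-82-02, Department of Computer Science, University of British Columbia, 1982.

\end{thebibliography}

\end{document}
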